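\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm}

\theoremstyle{definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}[lem]{Theorem}
\newtheorem{prop}[lem]{Proposition}
\newtheorem*{rk}{Remark}

\newcommand{\va}{{\bf a}}\newcommand{\vb}{{\bf b}}\newcommand{\vc}{{\bf c}}
\newcommand{\ve}{{\bf e}}\newcommand{\vg}{{\bf g}}\newcommand{\vo}{{\bf o}}
\newcommand{\vu}{{\bf u}}\newcommand{\vv}{{\bf v}}\newcommand{\vw}{{\bf w}}
\newcommand{\vx}{{\bf x}}\newcommand{\vy}{{\bf y}}
\newcommand{\vA}{{\bf A}}\newcommand{\vB}{{\bf B}}\newcommand{\vF}{{\bf F}}
\newcommand{\vG}{{\bf G}}\newcommand{\vH}{{\bf H}}\newcommand{\vI}{{\bf I}}
\newcommand{\vK}{{\bf K}}\newcommand{\vL}{{\bf L}}\newcommand{\vM}{{\bf M}}
\newcommand{\vP}{{\bf P}}\newcommand{\vR}{{\bf R}}\newcommand{\vZ}{{\bf Z}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

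\title{Sparsity of Minimum-Diversity Reconstructions without Concavity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Foucart and Koslicki proposed to reconstruct a microbial community from $m$ linear measurements by minimizing its similarity-sensitive diversity of order $q\in(0,1)$. They showed that some minimizer involves at most $m$ species, provided that the objective is concave. Concavity fails already for two species, so we ask how many species a minimizer can involve in general. For phylogenetic similarity, we determine the worst case over local minimizers exactly. It equals $m+\lfloor m/\ell(q)\rfloor$, where $\ell(q)$ is an explicit integer that climbs from $1$ to $12$ with $q$. In particular, minimizers are $2m$-sparse for all trees and all branch lengths. For similarity derived from an arbitrary metric, the worst case is $2^{\Theta(m)}$ for each fixed $q$, and exponential supports occur for metrics arbitrarily close to a tree metric. Without the triangle inequality there is no bound: with two measurements and a similarity matrix arbitrarily close to the identity, the unique minimizer can involve the whole database. This last example also disproves a published sufficient condition for concavity.
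\end{abstract}

\section{Introduction}

A taxonomic profile lists the organisms in a sample together with their abundances. One way to compute it is to search a large database for the simplest community that matches the $k$-mer frequencies of the sample. Foucart and Koslicki \cite{FK} measure simplicity by the diversity of Leinster and Cobbold \cite{LC}, which counts two close relatives as little more than one organism. This creates a risk. If close relatives cost almost nothing, a minimizer might spread its mass over a great many of them, and the reported profile would be of little use.

The risk is absent when all organisms are totally dissimilar. The objective is then the $q$th power of the $\ell_q$-quasinorm, whose local minimizers under $m$ linear equations are $m$-sparse \cite{GJY}. More generally, \cite[Prop.~3]{FK} provides an $m$-sparse minimizer when the objective is concave. But concavity is fragile. The appendix of \cite{FK} contains a counterexample with two species. For the entropy of order one, Miller \cite{Miller} recently used a star-shaped similarity on $18$ points to refute a concavity conjecture from \cite{GAIT}. Supports of diversity \emph{maximizers} have been studied in \cite{LM} and, on trees, in \cite{Bouafia}. For minimizers, we know of no earlier bound on the support in terms of $m$ that dispenses with concavity.

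In this article, we show that sparsity is governed by the geometry behind the similarity matrix. On a tree, the loss of concavity costs at most a factor of two, and we compute the exact cost for every $q$ and $m$ (Theorems \ref{ThmTree} and \ref{ThmSharp}). On a general metric space, the support is still bounded independently of the database, but the best bound is exponential in $m$ (Theorems \ref{ThmMetric} and \ref{ThmExp}). For general similarity matrices, even positive definite ones, the support is unbounded (Theorem \ref{ThmDense}).

\section{Curvature as a Source of Sparsity}

A similarity matrix $\vZ\in\bR^{N\times N}$ has entries in $[0,1]$ and ones on the diagonal. It will always be symmetric here. Throughout, we fix $q\in(0,1)$ and set
\[
\theta:=1-q/2,\qquad
f(\vx):=\|\vx\|_{\vZ,q}^q=\sum_{j:\,x_j>0}\frac{x_j}{(\vZ\vx)_j^{1-q}},\qquad \vx\in\bR_+^N .
\]
On the simplex $\Delta^N$ of concentration vectors, $f^{1/(1-q)}$ is the diversity of order $q$. The function $f$ is homogeneous of degree $q$. Its $j$th term is at most $x_j^q$, so it is jointly continuous in $(\vZ,\vx)$. Given $\vA\in\bR^{m\times N}$ and $\vy\in\bR^m$, $m\ge1$, the problem introduced in \cite{FK} is
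\begin{equation}\tag{MinDiv}\label{MinDiv}
\underset{\vx\in\bR^N}{\rm minimize}\;\|\vx\|_{\vZ,q}^q
\qquad\mbox{subject to}\quad \vA\vx=\vy\mbox{ and }\vx\ge0 .
\end{equation}
Our upper bounds hold for any $\vA$. In metagenomics, $\vA$ is a \emph{frequency matrix}, meaning that its columns are concentration vectors. Any system made of $\sum_jx_j=1$ and $m-1$ other linear equations can be written as $\vA\vx=\vy$ with an $m$-row frequency matrix, see the appendix.

Near a point $\vx$ where $\vu:=\vZ\vx$ has positive entries, $f$ extends to the smooth function $\sum_jx_j(\vZ\vx)_j^{q-1}$. With $p_j:=x_j/u_j$ and $\vw:=\vZ\vv$, differentiating twice gives
\begin{equation}\label{Q}
\frac{d^2}{ds^2}f(\vx+s\vv)\Big|_{s=0}=-2(1-q)\,Q_\vx(\vv),
\qquad
Q_\vx(\vv):=\sum_j u_j^{-2\theta}\,w_j\,(v_j-\theta p_jw_j).
\end{equation}
If $\vx$ is feasible with support $S$ and $\vv\in\ker\vA$ is supported on $S$, then $\vx+s\vv$ is feasible for small $|s|$. A local minimizer therefore satisfies
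\begin{equation}\label{Necessary}
Q_\vx(\vv)\le0\qquad\mbox{for all $\vv\in\ker\vA$ supported on $S$.}
\end{equation}
Thus the restriction of $Q_\vx$ to $\bR^S$ has at most $m$ positive eigenvalues, and our task is to show that a large support forces many of them. Eigenvalue counts have served in a similar way to bound the supports of minimizers of quadratic energies on spheres \cite{BGMPV}.

We call $\vZ$ \emph{metric} if $Z_{i,j}=\exp(-d(i,j))$ for a metric $d$. The triangle inequality then gives
\begin{equation}\label{Harnack}
(\vZ\vx)_i\ge Z_{i,j}\,(\vZ\vx)_j\qquad\mbox{for all $i,j$ and all }\vx\ge0 .
\end{equation}
We call $\vZ$ \emph{phylogenetic} if, moreover, the species are distinct vertices of a finite tree with positive edge lengths and $d$ is the path distance. The tree may have other vertices. The scale parameter $\kappa>0$ of \cite{FK} is absorbed into $d$.

\section{Sparsity for a Phylogenetic Similarity Matrix}

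The answer for trees involves the quantities
\begin{equation}\label{tau}
\tau=\tau(q):=\min_{0<t<1}\frac{2q\,(1-t^2)}{t^q\,(1-t^{2-q})^2},
\qquad
\ell=\ell(q):=1+\lfloor\tau(q)\rfloor .
\end{equation}
The ratio tends to infinity at both ends of $(0,1)$ and increases with $q$. As $q$ runs through $(0,1)$, its minimum increases continuously from $0$ to $\min_t 2(1+t)/(t(1-t))=6+4\sqrt2\approx11.66$. So $\ell$ takes the values $1,\ldots,12$ in turn. Choosing $t=1/4$ shows that $\ell=1$ for $q\le1/4$; numerically, the first jump occurs at $q\approx0.293$.

We shall see that $\ell$ is the largest number of species for which concavity holds on every tree. We then pass to large communities by cutting the tree into pieces of this size. The argument begins with an inequality for the functions
\[
\gamma(t):=\frac{t^{1-\theta}+t^{1+\theta}}2,\qquad
\delta(t):=\frac{t^{1-\theta}-t^{1+\theta}}2,\qquad t\in[0,1].
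\]
They satisfy $\gamma(t)^2-\delta(t)^2=t^2$, and \eqref{tau} says that
\begin{equation}\label{delta}
\delta(t)^2\le\frac q{2\tau}(1-t^2),\qquad\mbox{with equality for some }t\in(0,1).
\end{equation}

\begin{lem}\label{LemScalar}
The function $\gamma$ is an increasing bijection of $[0,1]$ with $\gamma(t)\ge t$. For all $r,s,t\in[0,1]$,
\[
\big(\gamma(s)-\gamma(t)\gamma(r)\big)^2-\delta(t)^2\gamma(r)^2\ \ge\ \frac q2\,(s-tr)^2-\delta(t)^2 .
\]
\end{lem}

\begin{proof}
The arithmetic-geometric mean inequality gives $\gamma(t)\ge t$ and $\gamma'(t)\ge\sqrt{1-\theta^2}$, which proves the first claim. Let $a:=\gamma(s)-\gamma(t)\gamma(r)$. Since $\gamma(tr)=\gamma(t)\gamma(r)+\delta(t)\delta(r)$, we have
\[
(1-\theta^2)(s-tr)^2\le\big(\gamma(s)-\gamma(tr)\big)^2=\big(a-\delta(t)\delta(r)\big)^2
\le(1+\theta)\Big(a^2+\frac{\delta(t)^2\delta(r)^2}{\theta}\Big).
\]
We divide by $1+\theta$ and recall that $1-\theta=q/2$. It remains to check that $\delta(r)^2/\theta\le1-\gamma(r)^2$, i.e., that $(1+1/\theta)\delta(r)^2\le1-r^2$. This is clear for $r=0$, and otherwise it follows from
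\[
\delta(r)=r\sinh\big(\theta\ln(1/r)\big)\le\theta r\sinh\big(\ln(1/r)\big)=\theta(1-r^2)/2 .\qedhere
\]
\end{proof}

For any set $U$ of vertices of the tree, let $\vZ_U:=[e^{-d(i,j)}]_{i,j\in U}$. We rely on the following standard facts about inverse $M$-matrices (see \cite{DMS} for the general theory), which are proved in the appendix.

\begin{lem}\label{LemInverse}
The matrix $\vZ_U$ is positive definite, and $\vL:=\vZ_U^{-1}$ has nonpositive off-diagonal entries. Principal submatrices of $\vL$ have entrywise nonnegative inverses. Moreover, $L_{i,j}=0$ if the path from $i$ to $j$ passes through a third vertex of $U$.
\end{lem}

Let $\vx\in\bR_+^U$ be nonzero and let $\vv\in\bR^U$. Substituting $\vv=\vL\vw$ and $\psi_i:=u_i^{-\theta}w_i$ in \eqref{Q} yields
\begin{equation}\label{M}
Q_\vx(\vv)=\ip{\vM\bm\psi}{\bm\psi},\qquad
M_{i,i}=L_{i,i}-\theta p_i,\qquad
M_{i,j}=L_{i,j}\cosh\big(\theta\ln(u_j/u_i)\big)\quad(i\ne j).
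\end{equation}
Write $c_{i,j}:=-L_{i,j}\ge0$ for $i\neq j$. The identities $\vL\vu=\vx$ and $(\vL\vZ_U)_{i,i}=1$ give two expressions for the diagonal of $\vL$, namely
\begin{equation}\label{Diag}
L_{i,i}=p_i+\sum_{j\ne i}c_{i,j}\frac{u_j}{u_i}=1+\sum_{j\ne i}c_{i,j}Z_{i,j}.
\end{equation}
Let $E$ list every pair of distinct elements of $U$ once, as $(i,j)$ with $t_{i,j}:=u_j/u_i\le1$. The first expression in \eqref{Diag} leads to
\begin{align}
\label{Medge}
\ip{\vM\bm\psi}{\bm\psi}&=\frac q2\sum_ip_i\psi_i^2
+\sum_{(i,j)\in E}\frac{c_{i,j}}{t_{i,j}}
\Big[\big(\psi_j-\gamma(t_{i,j})\psi_i\big)^2-\delta(t_{i,j})^2\psi_i^2\Big],\\
\label{Ledge}
\ip{\vL\bm\chi}{\bm\chi}&=\sum_ip_i\chi_i^2
+\sum_{(i,j)\in E}\frac{c_{i,j}}{t_{i,j}}\big(\chi_j-t_{i,j}\chi_i\big)^2 .
\end{align}
The second identity is the usual ground-state representation of $\vL$. Lemma \ref{LemScalar} allows us to compare the two after a nonlinear change of variables.

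\begin{prop}\label{PropSmall}
For a phylogenetic similarity matrix on $n$ species, any $\vx$ with positive entries, and any $\vv\in\bR^n$,
\begin{equation}\label{Sharp}
Q_\vx(\vv)\ \ge\ \frac q2\Big(1-\frac{n-\sum_ip_i}{\tau}\Big)\,\|\bm\psi\|_\infty^2 .
\end{equation}
In particular, $Q_\vx$ is positive definite when $n\le\ell$.
\end{prop}

\begin{proof}
The off-diagonal entries of $\vM$ are nonpositive, so replacing $\bm\psi$ by $|\bm\psi|$ does not increase $\ip{\vM\bm\psi}{\bm\psi}$. We may thus assume that $0\le\psi_i\le1$ for all $i$ and that $\psi_k=1$ for some $k$. Define $\chi_i:=\gamma^{-1}(\psi_i)$, so that $0\le\chi_i\le\psi_i$ and $\chi_k=1$. We apply Lemma \ref{LemScalar} with $(r,s,t)=(\chi_i,\chi_j,t_{i,j})$ to each bracket of \eqref{Medge}. In view of \eqref{Ledge} and \eqref{delta}, we obtain
\[
\ip{\vM\bm\psi}{\bm\psi}\ \ge\ \frac q2\ip{\vL\bm\chi}{\bm\chi}
-\frac q{2\tau}\sum_{(i,j)\in E}c_{i,j}\Big(\frac1{t_{i,j}}-t_{i,j}\Big).
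\]
By Cauchy--Schwarz, $1=\chi_k^2\le Z_{k,k}\ip{\vL\bm\chi}{\bm\chi}=\ip{\vL\bm\chi}{\bm\chi}$. The last sum is handled as in Foster's theorem on electrical networks. Using $Z_{i,j}\le t_{i,j}$ from \eqref{Harnack}, and then summing \eqref{Diag} over $i$, we find
\[
\sum_{(i,j)\in E}c_{i,j}\Big(\frac1{t_{i,j}}-t_{i,j}\Big)
\le\sum_{(i,j)\in E}c_{i,j}\Big(\frac1{t_{i,j}}+t_{i,j}-2Z_{i,j}\Big)=n-\sum_ip_i .
\]
This proves \eqref{Sharp}. If $n=1$, then $n-\sum_ip_i=0<\tau$. If $2\le n\le\ell$, then $u_i<\sum_jx_j$ for all $i$, so $\sum_ip_i>1$ and $n-\sum_ip_i<\ell-1\le\tau$. Since $\vv\mapsto\bm\psi$ is invertible, $Q_\vx$ is positive definite in both cases.
\end{proof}

We now turn to communities of arbitrary size.

\begin{prop}\label{PropSubspace}
Let $\vZ$ be phylogenetic. For each set $S$ of $n$ species, there is a subspace $\mathcal V_S\subseteq\bR^S$ of dimension at least $n\ell/(\ell+1)$ on which $Q_\vx$ is positive definite for every $\vx\ge0$ with support $S$.
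\end{prop}

\begin{proof}
Root the tree anywhere. As long as more than $\ell$ elements of $S$ remain, select a deepest vertex whose remaining subtree (the vertex included) contains more than $\ell$ of them, and discard that subtree. The set $C$ of selected vertices has size at most $n/(\ell+1)$. When $C$ is deleted from the original tree, each component contains at most $\ell$ elements of $S$. We put $U:=S\cup C$, extend vectors of $\bR^S$ by zero, and define
\[
\mathcal V_S:=\{\vv\in\bR^S:\ (\vZ_U\vv)_i=0\mbox{ for all }i\in C\}.
\]
Its dimension is at least $n-|C|\ge n\ell/(\ell+1)$.

We use \eqref{M} on $U$. For a nonzero $\vv\in\mathcal V_S$, the vector $\bm\psi$ is nonzero and vanishes on $C$. By Lemma~\ref{LemInverse}, $M_{i,j}=0$ when $i,j\in S\setminus C$ lie in different components. It therefore suffices to show that $\vM_{T,T}$ is positive definite when $T$ is the set of elements of $S$ in one component.

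Let $W:=U\setminus T$. Eliminating the block $W$ from $\vL$ and from $\vL\vu=\vx$ gives
\[
\vZ_T^{-1}=\vL_{T,T}-\vL_{T,W}\vL_{W,W}^{-1}\vL_{W,T}\le\vL_{T,T},
\qquad
\vx':=\vZ_T^{-1}\vu_T=\vx_T-\vL_{T,W}\vL_{W,W}^{-1}\vx_W\ge\vx_T .
\]
Both inequalities are entrywise and follow from the signs in Lemma \ref{LemInverse}. Thus $\vx'$ is a positive vector on $T$ with $\vZ_T\vx'=\vu_T$. Let $\vM'$ be the matrix \eqref{M} associated with $\vZ_T$ and $\vx'$. It is positive definite by Proposition \ref{PropSmall}, and the two inequalities show that $\vM'\le\vM_{T,T}$ entrywise. As the off-diagonal entries of $\vM_{T,T}$ are nonpositive, any nonzero $\bm\phi\in\bR^T$ satisfies
\[
\ip{\vM_{T,T}\bm\phi}{\bm\phi}\ge\ip{\vM_{T,T}|\bm\phi|}{|\bm\phi|}\ge\ip{\vM'|\bm\phi|}{|\bm\phi|}>0 .\qedhere
\]
\end{proof}

The subspace $\mathcal V_S$ does not depend on the abundances. As a result, the sparsity bound comes with a procedure that achieves it.

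\begin{thm}\label{ThmTree}
If $\vZ$ is phylogenetic, then every local minimizer of \eqref{MinDiv} has at most
\[
m+\lfloor m/\ell(q)\rfloor\ \le\ 2m
\]
nonzero entries. Any feasible vector that exceeds this bound can be turned into a feasible vector that obeys it and has a strictly smaller objective value, by solving at most $N$ linear systems.
\end{thm}

\begin{proof}
Let $\vx$ be feasible with a support $S$ of size $n>m+\lfloor m/\ell\rfloor$. Then $n>m+m/\ell$, so $\dim\mathcal V_S>m$, and solving a linear system produces a nonzero $\vv\in\mathcal V_S\cap\ker\vA$. The interval $\{s:\vx+s\vv\ge0\}$ contains $0$ in its interior, and on this interior $\vx+s\vv$ has support $S$. By \eqref{Q} and Proposition \ref{PropSubspace}, $\varphi(s):=f(\vx+s\vv)$ is strictly concave on the interval. Choose the sign of $\vv$ so that $\varphi'(0)\le0$. Then $\varphi$ strictly decreases for $s\ge0$, so $\vx$ is not a local minimizer.

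A concave and strictly decreasing function cannot stay nonnegative on a half-line, so the interval has a finite right endpoint. Moving there decreases both the objective and the size of the support. We repeat this step until the bound holds.
\end{proof}

The bound cannot be improved for any $q$ or $m$. As in Miller's example \cite{Miller}, the obstruction to concavity is a star.

\begin{thm}\label{ThmSharp}
For every $q\in(0,1)$ and $m\ge1$, there is an instance of \eqref{MinDiv} with a phylogenetic $\vZ$ in which a local minimizer has exactly $m+\lfloor m/\ell\rfloor$ nonzero entries. For $m\ge2$, there is an instance with a phylogenetic $\vZ$ and a frequency matrix $\vA$ in which every global minimizer has $m+\lfloor(m-2)/\ell\rfloor$ nonzero entries. In both cases, the species can be taken to be the leaves of the tree.
\end{thm}

\begin{proof}
We start with a single star. Its species are a center $0$ and leaves $1,\ldots,\ell$ at distance $\ln(1/t)$ from it, where $t$ gives equality in \eqref{delta}. At $\vx=\ve_0$, we have $p_0=1$ and, for leaves $j$, $p_j=0$ and $t_{0,j}=t$. By \eqref{Lformula} in the appendix, $c_{0,j}=t/(1-t^2)$, while $c_{i,j}=0$ between leaves. For $\bm\psi=(1,\gamma(t),\ldots,\gamma(t))$, the identity \eqref{Medge} gives
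\begin{equation}\label{Star}
\ip{\vM\bm\psi}{\bm\psi}=\frac q2-\ell\,\frac{\delta(t)^2}{1-t^2}=\frac q2\Big(1-\frac\ell\tau\Big)<0 .
\end{equation}
Hence the Hessian $\vH$ of $f$ at $\ve_0$ is positive in some direction of the plane spanned by $\ve_0$ and $\vb:=\ve_1+\cdots+\ve_\ell$. Homogeneity gives $\vH\ve_0=(q-1)\nabla f(\ve_0)$ and $\ip{\nabla f(\ve_0)}{\ve_0}=q$, so $\vH$ is negative in the direction $\ve_0$. It is therefore positive in the direction of the plane that is $\vH$-orthogonal to $\ve_0$, i.e., orthogonal to $\nabla f(\ve_0)$.

For small $\eps\ge0$, let $\vx^\eps:=\ve_0+\eps\vb$, and let $\vv^\eps$ be the vector of $\vb+\bR\ve_0$ orthogonal to $\nabla f(\vx^\eps)$. By continuity, we can fix $\eps>0$ so that $\varphi(s):=f(\vx^\eps+s\vv^\eps)$ satisfies $\varphi''>0$ on $[-\eps,m\eps]$, and so that the center has positive mass for all such $s$. Each leaf has mass $\eps+s$. Since $\varphi'(0)=0$, the only minimizer of $\varphi$ on this interval is $0$.

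Next, take $K$ copies of the star and $m-K\ell$ isolated species, with zero similarity between different groups for the moment. There are $N=m+K$ species. We place the vector $\vx^\eps+s_k\vv^\eps$ on the $k$th star and let the masses of the isolated species be affine functions of ${\bf s}\in\bR^K$. This parametrizes an affine subspace of codimension $m$, which we take as the constraint.

For the first claim, let $K=\lfloor m/\ell\rfloor$ and give mass $1$ to each isolated species. The objective is $\sum_k\varphi(s_k)$ plus a constant, so ${\bf s}={\bf0}$ is a strict local minimizer with full support.

For the second claim, let $K=\lfloor(m-2)/\ell\rfloor$, so that at least two species are isolated. For a small $\mu>0$, give one of them the mass $\mu(\eps-\sum_ks_k)$, give another the mass that brings the total to $1/\mu$, and give mass $1$ to the rest. The feasible set corresponds to
\[
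\Big\{{\bf s}:\ s_k\ge-\eps\mbox{ for all }k,\ \sum\nolimits_ks_k\le\eps\Big\}\subseteq[-\eps,m\eps]^K .
\]
On this set, the objective equals $\sum_k\varphi(s_k)+O(\mu^q+\mu^{1-q})$ up to a term independent of ${\bf s}$. For small $\mu$, all global minimizers are thus close to ${\bf s}={\bf0}$ and have full support. By homogeneity, we may rescale the total mass to $1$ and express the constraint with a frequency matrix.

Finally, move each central species to the end of a short pendant edge, and join the stars and the isolated species to a common new vertex by long edges. The resulting matrix is phylogenetic, and the objective changes arbitrarily little on compact sets. In the first case, its minimum over a fixed small closed ball around ${\bf s}={\bf0}$ is still attained in the interior. In the second case, it is still not minimized on the compact set of feasible vectors having a zero entry.
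\end{proof}

\section{Sparsity for a Metric Similarity Matrix}

Distances computed from sequence data are rarely exact tree metrics. For a general metric, $\vZ$ may be singular or indefinite, and there are no vertices at which to cut. We use instead a multiscale version of the packing argument behind lower bounds in compressive sensing, see e.g.\ \cite{FPRU}. A qualitative statement in the same spirit, for squared distance matrices of bounded and uniformly discrete spaces, appears in \cite{KMS}.

\begin{lem}\label{LemPacking}
Let $(X,\rho)$ be a finite metric space of diameter at most $1$, let $\Lambda\ge1$, and let $\vG\in\bR^{X\times X}$ be a symmetric matrix such that, for all $i,j,k,l\in X$,
\begin{equation}\label{Hyp}
\ip{\vG(\ve_i-\ve_j)}{\ve_i-\ve_j}\ge\rho(i,j),\qquad
|\ip{\vG(\ve_i-\ve_j)}{\ve_k-\ve_l}|\le\Lambda\min\{\rho(i,j),\rho(k,l)\}.
\end{equation}
If $\ip{\vG\vg}{\vg}\le0$ on the kernel of a matrix $\vB$ with $m$ rows, then
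\[
\ln|X|\le3rm\ln(1+576\Lambda),\qquad r:=\lceil2\log_2(17\Lambda)\rceil .
\]
\end{lem}

\begin{proof}
We may assume that $|X|\ge2$. Start from $X_0=X$. Given $X_s$ of diameter at most $2^{-s}$, choose a maximal subset $Y_s\subseteq X_s$ whose mutual distances exceed $2^{-s}/4$. The closed balls of $X_s$ of radius $2^{-s}/4$ centered in $Y_s$ cover $X_s$, and we let $X_{s+1}$ be one with the most points. Then $|X_s|\le|Y_s|\,|X_{s+1}|$, and $X_s$ is eventually a singleton. With $\omega_s:=\ln|Y_s|$, it follows that $\sum_s\omega_s\ge\ln|X|$. So there is a finite set $I$ of indices, all congruent modulo $r$, with
\[
\Omega:=\sum\nolimits_{s\in I}\omega_s\ge r^{-1}\ln|X|>0 .
\]

Consider the $e^\Omega$ words $\alpha\in\prod_{s\in I}Y_s$, and define
\[
\vg_\alpha:=\sum_{s\in I}\sqrt{2^s\omega_s}\;\ve_{\alpha_s},\qquad
D(\alpha,\beta):=\sum_{s\in I:\,\alpha_s\ne\beta_s}\omega_s .
\]
When $\ip{\vG(\vg_\alpha-\vg_\beta)}{\vg_{\alpha'}-\vg_{\beta'}}$ is expanded, \eqref{Hyp} bounds the term indexed by $(s,s')$ in absolute value by $\Lambda2^{-|s-s'|/2}(\omega_s+\omega_{s'})/2$. Our choice of $r$ ensures that $2\Lambda\sum_{j\ge1}2^{-jr/2}\le1/8$. When $(\alpha',\beta')=(\alpha,\beta)$, only the indices with $\alpha_s\neq\beta_s$ contribute, and their diagonal terms are at least $\omega_s/4$. Consequently,
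\begin{equation}\label{TwoBounds}
|\ip{\vG(\vg_\alpha-\vg_\beta)}{\vg_{\alpha'}-\vg_{\beta'}}|\le2\Lambda\Omega,
\qquad
\ip{\vG(\vg_\alpha-\vg_\beta)}{\vg_\alpha-\vg_\beta}\ge D(\alpha,\beta)/8 .
\end{equation}

We now extract a code in the manner of Gilbert and Varshamov. Every integer $b\ge1$ satisfies $1+(b-1)/b^2\le b^{1/3}$, because $5/4\le2^{1/3}$. So, for a fixed $\alpha$, the number of words $\beta$ with $D(\alpha,\beta)\le\Omega/6$ is at most
\[
e^{\Omega/3}\sum_\beta e^{-2D(\alpha,\beta)}
=e^{\Omega/3}\prod_{s\in I}\Big(1+\frac{|Y_s|-1}{|Y_s|^2}\Big)\le e^{2\Omega/3}.
\]
A greedy selection yields at least $e^{\Omega/3}$ codewords whose mutual distances $D$ exceed $\Omega/6$.

Let $\mathcal K$ be the convex hull of all the differences $\vg_\alpha-\vg_\beta$. The first bound in \eqref{TwoBounds} extends to any two elements of $\mathcal K$. The set $\vB\mathcal K$ is the unit ball of a norm on a space of dimension at most $m$. Suppose that two distinct codewords have images $\vB\vg_\alpha$ and $\vB\vg_\beta$ within distance $\eta:=1/(288\Lambda)$ in this norm. Then $\vg:=\vg_\alpha-\vg_\beta-\eta\va$ belongs to $\ker\vB$ for some $\va\in\mathcal K$, while
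\[
\ip{\vG\vg}{\vg}>\Omega/48-2\Lambda\Omega(2\eta+\eta^2)\ge0,
\]
a contradiction. The images of the codewords are thus $\eta$-separated, and they lie in a translate of the unit ball. Comparing volumes gives $e^{\Omega/3}\le(1+2/\eta)^m$, and the claim follows.
\end{proof}

The form $Q_\vx$ involves powers of $\vu$ that can vary over many orders of magnitude. A change of variables built on a resolvent brings it within the scope of the lemma.

\begin{thm}\label{ThmMetric}
If $\vZ$ is metric, then every local minimizer of \eqref{MinDiv} has at most
\[
\exp\big(C\,m\ln^2(2/q)\big)
\]
nonzero entries, where $C$ is an absolute constant.
\end{thm}

\begin{proof}
We restrict all vectors and matrices to the support $S$ of a nonzero local minimizer $\vx$. Let $\vP:={\rm diag}[p_i]$ and $h_i:=\ln u_i$. By \eqref{Harnack}, $|h_i-h_j|\le d(i,j)$. The nonnegative matrix $\vZ\vP$ fixes the positive vector $\vu$, so its spectral radius is $1$. The same holds for the symmetric matrix $\vK:=\vP^{1/2}\vZ\vP^{1/2}$, which is similar to it. We may therefore define the symmetric matrix
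\begin{equation}\label{R}
\vR:=\vZ(\vI-\theta\vP\vZ)^{-1}=\sum_{k\ge0}\theta^k(\vZ\vP)^k\vZ
=\vZ+\theta\,\vZ\vP^{1/2}(\vI-\theta\vK)^{-1}\vP^{1/2}\vZ\ \succeq\ \vZ .
\end{equation}
Set $\vv':=(\vI-\theta\vP\vZ)\vv$ and $g_i:=u_i^{-\theta}v_i'$. The map $\vv\mapsto\vg$ is invertible and $\vw=\vR\vv'$, so \eqref{Q} becomes
\[
Q_\vx(\vv)=\sum_iu_i^{-2\theta}(\vR\vv')_i\,v_i'=\ip{\vF\vg}{\vg},
\qquad F_{i,j}:=R_{i,j}\cosh\big(\theta(h_i-h_j)\big).
\]
By \eqref{Necessary}, $\vF$ is negative semidefinite on a subspace of codimension at most $m$. Its principal submatrices inherit this property. We shall verify \eqref{Hyp} for $\vG=2\vF$, $\rho=\min\{d,1\}$, and $\Lambda=16/q$ on a large subset of $S$.

By \eqref{Harnack}, the $j$th column of $\vZ$ is entrywise at most $\vu/u_j$. Multiplication by $\vZ\vP$ preserves this bound, so the series in \eqref{R} gives $R_{i,j}\le(2/q)u_i/u_j$. By symmetry,
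\begin{equation}\label{Fbound}
0<R_{i,j}\le\frac2q\,e^{-|h_i-h_j|},\qquad\mbox{hence}\qquad 0<F_{i,j}\le\frac2q\,e^{-q|h_i-h_j|/2}.
\end{equation}
Each column of $\vR$ is the image under $\vZ$ of a nonnegative vector, so \eqref{Harnack} also gives $|\ln R_{i,k}-\ln R_{j,k}|\le d(i,j)$. As $\ln\cosh$ is $1$-Lipschitz, we get $|\ln F_{i,k}-\ln F_{j,k}|\le2d(i,j)$. Together with \eqref{Fbound}, this implies $|F_{i,k}-F_{j,k}|\le(4/q)\rho(i,j)$. The second condition in \eqref{Hyp} follows on all of $S$.

For the first condition, we need $F_{i,i}+F_{j,j}-2F_{i,j}\ge\rho(i,j)/2$. If $|h_i-h_j|\le q/8$, then $(h_i-h_j)^2\le(q/8)\rho(i,j)$. Using $\vR\succeq\vZ$, \eqref{Fbound}, and $\cosh a-1\le a^2$ for $|a|\le1$, we obtain
\[
F_{i,i}+F_{j,j}-2F_{i,j}\ge2\big(1-e^{-d(i,j)}\big)-\frac4q(h_i-h_j)^2\ge\rho(i,j)-\frac{\rho(i,j)}2 .
\]
If $|h_i-h_j|\ge H:=(2/q)\ln(4/q)$, then $F_{i,j}\le1/2$ while $F_{i,i},F_{j,j}\ge1$, and the inequality holds again.

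To avoid the intermediate range, split $\bR$ into half-open intervals of length $q/8$ and color them periodically with $J:=1+\lceil8H/q\rceil$ colors. There is a set $X\subseteq S$ with $|X|\ge|S|/J$ on which all the $h_i$ have the same color, and any two of its elements fall under one of the two cases above. Lemma~\ref{LemPacking} yields $\ln|S|\le\ln J+3rm\ln(1+576\Lambda)$. Each of $\ln J$, $r$, and $\ln(1+576\Lambda)$ is at most an absolute multiple of $\ln(2/q)$, which completes the proof.
\end{proof}

Exponential growth does occur, even for metrics that are almost ultrametrics. Since ultrametrics are tree metrics, Theorem \ref{ThmTree} does not survive any fixed relative error in the distances.

\begin{thm}\label{ThmExp}
For every $q\in(0,1)$, $m\ge4$, and $\eps>0$, there is an instance of \eqref{MinDiv} with a metric $\vZ$ and a frequency matrix $\vA$ whose unique global minimizer has $2^{m-3}$ nonzero entries. The metric can be chosen within a factor $1+\eps$ of an ultrametric.
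\end{thm}

\begin{proof}
Let $k:=m-3$ and $N:=2^k$. For a small $\lambda>0$, consider the box in $\bR^{k+1}$ with vertices $(\lambda\alpha_1,\ldots,\lambda^k\alpha_k,0)$, $\alpha\in\{0,1\}^k$. Their squared distances are within a factor $1/(1-\lambda^2)$ of the ultrametric $\lambda^{2\min\{s:\,\alpha_s\ne\beta_s\}}$. Following Gerencs\'er and Harangi \cite{GH}, we can move the vertices arbitrarily little to obtain points $\va_1,\ldots,\va_N$ that form only acute triangles, see the appendix. The squared distances then satisfy strict triangle inequalities. Hence, for small $\sigma>0$,
\[
d(i,j):=\|\va_i-\va_j\|_2^2-\sigma\qquad(i\ne j)
\]
defines a metric. We choose the parameters so that it is within a factor $1+\eps$ of the ultrametric.

As constraints, we require $\sum_ix_i$, $\sum_ix_i\va_i$, and $\sum_ix_i\|\va_i\|_2^2$ to take the same values as for the uniform vector of $\Delta^N$. These are $k+3=m$ equations. On the feasible set,
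\[
\sum_{i,j}x_ix_j\,d(i,j)=2\sum_ix_i\|\va_i\|_2^2-2\Big\|\sum_ix_i\va_i\Big\|_2^2-\sigma\big(1-\|\vx\|_2^2\big)
={\rm const}+\sigma\|\vx\|_2^2 ,
\]
which is a strictly convex quadratic minimized at the uniform vector. Now let $Z_{i,j}=e^{-\kappa d(i,j)}$. The function $f$ is smooth in $(\kappa,\vx)$, and Taylor expansion at $\kappa=0$ shows that
\[
\frac{f(\vx)-1}{(1-q)\kappa}\ \longrightarrow\ \sum_{i,j}x_ix_j\,d(i,j)\qquad\mbox{in $C^2(\Delta^N)$ as }\kappa\to0 .
\]
For small $\kappa>0$, the objective is thus strictly convex on the feasible set, and its unique minimizer is as close as we like to the uniform vector.
\end{proof}

\section{Loss of Sparsity for a Near-Identity Similarity Matrix}

One might expect matrices close to $\vI$ to behave like $\vI$, whether or not they are metric. In fact, they admit no sparsity bound at all.

\begin{thm}\label{ThmDense}
For every $q\in(0,1)$, $N\ge3$, and $\eps>0$, there is an instance of \eqref{MinDiv} with a symmetric similarity matrix satisfying $\|\vZ-\vI\|_{2\to2}\le\eps$ and a frequency matrix $\vA\in\bR^{2\times N}$ whose unique global minimizer has $N$ nonzero entries. The feasible set has dimension $N-2$, and the objective is strictly convex on it.
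\end{thm}

\begin{proof}
Label the species $0,1,\ldots,n$, where $n=N-1$. Let $\beta_i:=((1-q)/2)^i$ and, for a small $\eta>0$, define the symmetric matrix $\vZ$ by
\[
Z_{0,i}=a_i:=\eta^{1-\beta_i}\quad(i\ge1),\qquad
Z_{i,j}:=\eta^{(1-q)\beta_j-\beta_i}\quad(i>j\ge1).
\]
All exponents are positive, so $\vZ\to\vI$ as $\eta\to0$. At $\vx=\ve_0$, we have $u_i=a_i$, with $a_0:=1$. The matrix of the form $Q_{\ve_0}$ and the differences of partial derivatives at $\ve_0$ are
\[
\Gamma_{i,j}:=\tfrac12Z_{i,j}\big(a_i^{q-2}+a_j^{q-2}\big)-\theta a_ia_j,
\qquad
b_i:=\frac{\partial f}{\partial x_i}-\frac{\partial f}{\partial x_0}=a_i^{q-1}-(1-q)a_i-q .
\]
For $i\ge1$, we have $b_i\sim a_i^{q-1}\to\infty$ as $\eta\to0$. Given $\bm\zeta\in\Delta^n$, let $\vv(\bm\zeta):=\sum_{i\ge1}\zeta_i(\ve_i-\ve_0)/b_i$, so that $\ip{\nabla f(\ve_0)}{\vv(\bm\zeta)}=1$. Since $\Gamma_{0,0}=q/2$ and $\Gamma_{0,i}=O(b_i)$, the matrix of the form $\bm\zeta\mapsto Q_{\ve_0}(\vv(\bm\zeta))$ has entries $\Gamma_{i,j}/(b_ib_j)+o(1)$. On the diagonal,
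\[
\Gamma_{i,i}/b_i^2\sim a_i^{-q}=o(\eta^{-q}).
\]
For $i>j\ge1$, we have $a_i=o(a_j)$, so that
\[
\Gamma_{i,j}/(b_ib_j)\sim\tfrac12Z_{i,j}\,a_i^{-1}a_j^{1-q}=\tfrac12\eta^{-q}.
\]
Therefore $-2\eta^qQ_{\ve_0}(\vv(\bm\zeta))$ converges coefficientwise to $-\sum_{i\ne j}\zeta_i\zeta_j$, which equals $\|\bm\zeta\|_2^2-1$ on $\Delta^n$. We fix $\eta$ so small that $\|\vZ-\vI\|_{2\to2}\le\eps$, that all $b_i$ with $i\geq 1$ are positive, and that the quadratic $-Q_{\ve_0}(\vv(\bm\zeta))$ is strictly convex on $\Delta^n$ with a minimizer of full support.

We now impose the two equations $\sum_{i\ge0}x_i=1$ and $\sum_{i\ge1}b_ix_i=t$. For small $t>0$, the feasible vectors are exactly the $\ve_0+t\vv(\bm\zeta)$ with $\bm\zeta\in\Delta^n$, and they all have $x_0>0$. As $f$ is smooth near $\ve_0$,
\[
\frac{f(\ve_0+t\vv(\bm\zeta))-1-t}{(1-q)t^2}\ \longrightarrow\ -Q_{\ve_0}(\vv(\bm\zeta))
\qquad\mbox{in $C^2(\Delta^n)$ as }t\to0 .
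\]
Any sufficiently small $t$ gives the result.
\end{proof}

\begin{rk}
Theorem \ref{ThmDense} contradicts the first assertion of \cite[Thm.~2]{FK}, according to which $\|\vZ-\vI\|_{2\to2}\le q/2$ implies concavity. It also shows that no smaller positive threshold works for $N\ge3$. The proof given there equates the largest singular values of $\vZ-\vI$ and of a diagonal conjugate of it, but such a conjugation need not preserve singular values. None of our proofs uses that assertion, and the conditional statement \cite[Prop.~3]{FK} is unaffected.
\end{rk}

\section{Discussion}

Diversity minimization on a phylogenetic tree produces sparse profiles for all branch lengths and all $q\in(0,1)$. The worst-case ratio between the support size and $m$ steps through $2,3/2,4/3,\ldots,13/12$ as $q$ increases. It equals $2$ for the value $q=0.01$ used in experiments of \cite{FK}. Because Theorem~\ref{ThmTree} covers local minimizers, it is relevant to local solvers, and its procedure can be applied to any feasible vector that they return. The upper bounds also hold for noise-tolerant formulations that minimize $f(\vx)+\Phi(\vA\vx)$ over $\vx\ge0$. Indeed, a local minimizer $\vx$ of such a problem is a local minimizer of \eqref{MinDiv} with $\vy=\vA\vx$.

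The comparison between Theorems \ref{ThmTree} and \ref{ThmExp} gives a reason to fit a tree to estimated distances before forming $\vZ$: doing so brings the guarantee down from exponential to linear. This is a worst-case statement. Our examples use specially designed frequency matrices, and we do not claim that they arise as $k$-mer matrices of real genomes.

Two quantitative questions remain open. For global minimizers on trees, Theorems \ref{ThmTree} and \ref{ThmSharp} leave an additive gap of at most two. For general metrics, we have located the base of the exponential only between $2$ and $\exp(C\ln^2(2/q))$.

\section*{Appendix}

Three auxiliary facts remain to be justified: 1) the rewriting of constraints with a frequency matrix, 2) Lemma \ref{LemInverse}, and 3) the acute perturbation of a box.

\paragraph{1)}
Consider the equations $\ip{{\bf1}}{\vx}=1$ and $\ip{\vb_i}{\vx}=\beta_i$ for $i<m$. Put $\vb_m:=-\sum_{i<m}\vb_i$ and $\beta_m:=-\sum_{i<m}\beta_i$. Let $\vA$ have rows ${\bf1}/m+\eta\vb_i$, and let $y_i:=1/m+\eta\beta_i$. For small $\eta>0$, $\vA$ is a frequency matrix and $\vy\in\Delta^m$. Adding the equations of $\vA\vx=\vy$ gives $\ip{{\bf1}}{\vx}=1$, and the equivalence of the two systems follows.

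\paragraph{2)}
Suppose first that $U$ is the set $V$ of all vertices. For an edge $\{a,b\}$, write $z_{a,b}:=e^{-d(a,b)}$, and define
\begin{equation}\label{Lformula}
\vL:=\vI+\sum_{{\rm edges}\ \{a,b\}}\frac{z_{a,b}}{1-z_{a,b}^2}
\Big(z_{a,b}\,\ve_a\ve_a^\top+z_{a,b}\,\ve_b\ve_b^\top-\ve_a\ve_b^\top-\ve_b\ve_a^\top\Big).
\end{equation}
Fix a vertex $k$ and orient each edge $a\to b$ away from $k$, so that $Z_{b,k}=z_{a,b}Z_{a,k}$. The summand of this edge sends $\vZ_V\ve_k$ to $-Z_{b,k}\ve_b$. Every $b\ne k$ is the head of exactly one edge, so $\vL\vZ_V\ve_k=\ve_k$. Hence $\vL=\vZ_V^{-1}$. This matrix is positive definite because
\[
\ip{\vL\vv}{\vv}=v_k^2+\sum_{a\to b}\frac{(v_b-z_{a,b}v_a)^2}{1-z_{a,b}^2}.
\]
It follows that every $\vZ_U$ is positive definite.

A positive definite matrix with nonpositive off-diagonal entries has a nonnegative inverse. Indeed, for large $c$ it equals $c(\vI-\vB)$, where $\vB$ is nonnegative with spectrum in $[0,1)$, and the Neumann series applies. For a general $U$ and $W:=V\setminus U$, we have
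\[
\vZ_U^{-1}=\vL_{U,U}-\vL_{U,W}\vL_{W,W}^{-1}\vL_{W,U}.
\]
Here $\vL_{W,W}^{-1}$ is nonnegative and block diagonal along the components of the forest induced on $W$. So the off-diagonal entries of $\vZ_U^{-1}$ are nonpositive, and the $(i,j)$ entry vanishes unless all interior vertices of the path from $i$ to $j$ lie in $W$. The claim about principal submatrices follows from the first sentence of this paragraph.

\paragraph{3)}
This is the argument of \cite{GH}, which is written there for a cube. Consider a box in $\bR^k\times\{0\}$ with center $\vo$. Its vertices form only acute and right angles. We move them one at a time, maintaining that every triangle with a moved vertex is acute. The next vertex $\va$ is replaced by
\[
\va':=\va+\eta^3(\vo-\va)+\eta\,\ve_{k+1}.
\]
For small $\eta>0$, acute angles remain acute, so only the right angles formed with two unmoved vertices $\vb$ and $\vc$ need attention. If the right angle is at $\va$, then $\ip{\vb-\va'}{\vc-\va'}=\eta^2+O(\eta^3)>0$. If it is at $\vb$, then $\ip{\va-\vb}{\vc-\vb}=0$ and $\|\vo-\vb\|_2=\|\vo-\vc\|_2$ give
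\[
\ip{\va'-\vb}{\vc-\vb}=\eta^3\ip{\vo-\vb}{\vc-\vb}=\tfrac12\eta^3\|\vc-\vb\|_2^2>0 .
\]
The case of $\vc$ is symmetric. Once every vertex has been moved, all triangles are acute.

\end{document}
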